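# A FINITE ACCURACY CRITERION FOR PROXIMAL POINT ALGORITHMS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on $\mathbb R^d$ with a zero $x^*$, and let $R,c>0$ and $0<\varepsilon\le 1/2$. We prove that the graph of $T$ contains at most $\varepsilon^{-N(d)}$ points with the following property. If $T$ is replaced by any maximal monotone operator whose graph contains these points, then no proximal point iterate moves by more than $\varepsilon R$. The same points serve for every number of iterations, every starting point within distance $R$ of $x^*$, all regularization parameters $c_n\ge c$, and the under-relaxed and anchored algorithms.

*Mathematics Subject Classification*: 47J25, 47H05.

*Key words and phrases*: Proximal point algorithms, Monotone operators, Fitzpatrick function, Approximation uniformly in time.

## 1. Introduction

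Let $T$ be a maximal monotone operator on $\mathbb R^d$, identified with its graph, and suppose that $S=T^{-1}(0)$ is nonempty. Write $J_c=(I+cT)^{-1}$ for the resolvent and $P_S$ for the projection onto $S$. The proximal point algorithm seeks a point of $S$ by iterating $x_{n+1}=J_{c_n}x_n$. In practice one has only an approximation

$$\tilde x_{n+1}=J_{c_n}(x_n+e_{n+1}), \tag{1}$$

and an accuracy criterion says which errors are acceptable. Rockafellar [14] required $\sum\|e_n\|<\infty$. Han and He [11] used the relative criterion

$$\|e_{n+1}\|\le\eta_n\|\tilde x_{n+1}-x_n\|,\qquad \sum\eta_n^2<\infty. \tag{2}$$

Solodov and Svaiter [16] allowed a constant tolerance by adding a correction step. Le, Mordukhovich and Théra [12] recently treated nonsummable errors through Tikhonov regularization. Following Xu [17], Ceng, Wu and Yao [6] applied (2) to two modified algorithms with parameters $\alpha_n\in[0,1]$.

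**Algorithm 1.1.** [6, Algorithm 2.1]. Compute (1) and put $x_{n+1}=\alpha_nx_n+(1-\alpha_n)\tilde x_{n+1}$.

**Algorithm 1.2.** [6, Algorithm 2.2]. Compute (1) and put $x_{n+1}=\alpha_nx_0+(1-\alpha_n)\tilde x_{n+1}$.

In $\mathbb R^d$ their results read as follows.

**Theorem 1.1.** [6, Theorems 3.1 and 3.2]. *Assume (2). If $\sup\alpha_n<1$ and $\inf c_n>0$, then Algorithm 1.1 converges to a point of $S$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $c_n\to\infty$, then Algorithm 1.2 converges to $P_Sx_0$.*

Remark 3.1 of [6] asks whether the first limit is also $P_Sx_0$. It need not be. Minimize $t$ over $\{(s,t):0\le t\le s\}$ from $x_0=(1,3)$, with $c_n=1$, $\alpha_n=0$ and no errors. The limit is $(3/2,0)$, while $P_Sx_0=(1,0)$. The limit depends on the whole course of the iteration, and this leads to a broader question. How much of $T$ must be right for the iterates to be right at all times?

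The criteria above impose a test at every iteration. If $T$ is instead replaced by a fixed approximation, the theory of Brezis and Pazy [5] compares trajectories on bounded time intervals. The operators $0$ and $\eta I$ show that closeness of operators gives no more than that. One can also reproduce a given run by interpolating one graph point per step, as in performance estimation [15]. The points then depend on the run, and their number grows with its length.

In this paper we use the criterion

$$T' \text{ is maximal monotone and } \Gamma\subset T', \tag{3}$$

where $\Gamma$ is a suitable finite subset of $T$. Given $x^*\in S$, $R,c>0$ and $0<\varepsilon\le1/2$, Theorem 3.2 provides a set $\Gamma$ of at most $\varepsilon^{-N(d)}$ points for which (3) keeps the iterates of $T'$ within $\varepsilon R$ of those of $T$ forever. This holds simultaneously for all starting points within $R$ of $x^*$, all $c_n\ge c$ and all $\alpha_n\in[0,1]$. No regularity or error bound is assumed, and $N(d)$ depends only on the dimension. We know of no earlier bound on the size of such a set that is independent of both the operator and the number of iterations. The theorem asserts the existence of $\Gamma$; it does not give a method for finding it.

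The source of the result is an inequality for the function $F_\Gamma$ of Fitzpatrick [10]. A monotone set is maximal exactly when its Fitzpatrick function exceeds $\langle x,v\rangle$ off the set. Theorem 3.1 shows that, for an operator with full domain and $0\in T(0)$, a subset of bounded size already satisfies

$$F_\Gamma(x,v)\ge\langle x,v\rangle-\langle\nabla\phi(x),v\rangle\qquad(\|x\|\le1,\ v\in\mathbb R^d), \tag{4}$$

where $\phi$ is convex and has a small gradient. Because the defect is a derivative, it does not accumulate along an iteration.

Several familiar ideas enter the proof. Lemma 2.2 is a net argument of the kind used for coresets [1]. Lemma 2.3 is a quantitative relative of the theorem of Dafermos and Slemrod [7] that contraction semigroups act isometrically on limit sets. The small correcting functions follow the perturbed test function method [8], and the use of strict inequalities away from a recurrent set is suggested by [9].

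## 2. Algorithms and Preliminaries

Let $B_s$ be the closed ball of radius $s$ about the origin. We use the standard facts on monotone operators in [4, 13]. In particular, for $\gamma>0$ the Yosida approximation

$$T_\gamma=\{(y+\gamma u,u):(y,u)\in T\}$$

is a Lipschitz monotone map on $\mathbb R^d$. A maximal monotone operator with domain $\mathbb R^d$ is bounded on bounded sets.

Fix $x^*\in S$ and $R>0$.

**Algorithm 2.1.** (Averaged proximal point algorithm).

(i) Start from $x_0\in x^*+B_R$.

(ii) Take $c_n>0$ and compute $\tilde x_{n+1}=J_{c_n}x_n$.

(iii) Take an anchor $u_n\in x^*+B_R$ and nonnegative weights with sum one, and put

$$x_{n+1}=\beta_nu_n+\sum_{i=0}^n(\alpha_{ni}x_i+\tilde\alpha_{ni}\tilde x_{i+1}). \tag{5}$$

**Algorithm 2.2.** (Approximate algorithm). Run Algorithm 2.1 with a maximal monotone operator $T'$ in place of $T$, keeping the same starting point, parameters, anchors and weights. Denote the iterates by $x_n'$.

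**Remark 2.1.** Algorithm 2.1 contains Algorithms 1.1 and 1.2 with $e_n=0$. It does not contain over-relaxed or inertial steps.

The letter $C$, and the constants implied by $O(\cdot)$, depend only on $d$. For $0<\beta\le1/2$, the notation $\alpha\ll\beta$ means that $\alpha=\beta^n$, where $n$ depends only on $d$ and is large enough for the finitely many inequalities in which it is used.

The Fitzpatrick function of a finite set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is

$$F_\Gamma(x,v)=\max_{(y,u)\in\Gamma}\{\langle y,v\rangle+\langle x-y,u\rangle\}.$$

It is convex, it increases with $\Gamma$, and

$$F_\Gamma(x,v)\le\langle x,v\rangle\quad\text{if }\Gamma\cup\{(x,v)\}\text{ is monotone}. \tag{6}$$

**Lemma 2.1.** *Suppose that $F_\Gamma(x,v)\ge\langle x-\nabla\phi(x),v\rangle-\rho$ on $B_1\times\mathbb R^d$. If $x,z\in B_1$, $v\in\mathbb R^d$ and $\Gamma\cup\{(z,u)\}$ is monotone, then*

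$$F_\Gamma(x,v)-\langle x,v\rangle+\tfrac12\langle x-z,v-u\rangle+\big\langle\nabla\phi(\tfrac{x+z}2),v+u\big\rangle\ge-2\rho. \tag{7}$$

*Proof.* By convexity and (6), $F_\Gamma(x,v)+\langle z,u\rangle\ge2F_\Gamma(\frac{x+z}2,\frac{v+u}2)$. Apply the hypothesis on the right and rearrange. ■

For the rest of this section, $T:\mathbb R^d\to\mathbb R^d$ is monotone and Lipschitz, and $T0=0$. The flow $U_t$ of $\dot x=-Tx$ is nonexpansive and maps $B_1$ into itself. Put

$$\ell_y(x,v)=\langle y,v\rangle+\langle x-y,Ty\rangle,\qquad F_Y=\max_{y\in Y}\ell_y .$$

The functions $\ell_y$ lie in the $(2d+1)$-dimensional space of affine functions of $(x,v)$. By Carathéodory's theorem, any average of the $\ell_y$ over $y\in B_4$ is a convex combination of $2d+2$ of them.

An *$(\varepsilon,\rho)$-certificate* consists of a finite set $Y\subset B_4$ and a function $\Psi\in C^2(B_1)$ such that, for all $x\in B_1$ and $v\in\mathbb R^d$,

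$$\|\nabla\Psi(x)-x\|\le\varepsilon,\qquad-\varepsilon I\le\nabla^2\Psi(x)\le(1+\varepsilon)I,$$

$$F_Y(x,v)\ge\langle\nabla\Psi(x),v\rangle-\rho. \tag{8}$$

Its size is $|Y|$. A probability measure $\mu$ on $B_4$ is *$\rho$-stationary* if

$$\Big\|\int Ty\,d\mu\Big\|\le\rho,\qquad\Big\|\int\big((Ty)y^\top+y(Ty)^\top\big)d\mu\Big\|\le\rho .$$

Mixtures of $\rho$-stationary measures are $\rho$-stationary, and the point mass at the origin is $0$-stationary. The occupation measure of an orbit in $B_1$ over a time interval of length $t$ is $(2/t)$-stationary. We write $\lambda_1(\mu)\ge\dots\ge\lambda_d(\mu)$ for the eigenvalues of the covariance matrix of $\mu$.

**Lemma 2.2.** *Let $m$ be a probability measure, $X$ a measurable map into $B_4$, $L\ge1$ and $0<a\le1$. There is $Y\subset B_4$ with $|Y|\le(2d+2)(9L/a)^{2d+1}$ such that*

$$(1+a)F_Y\ge\int\ell_X\,(g+a)\,dm$$

*for every probability density $g\le L$.*

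*Proof.* Put $\bar\ell=\int\ell_X\,dm$ and

$$\mathcal Z=\Big\{\int f\,(\ell_X-\bar\ell)\,dm:|f|\le1\Big\},\qquad \mathcal C=\operatorname{conv}\{\ell_y:y\in B_4\}\cap(\bar\ell+L\mathcal Z).$$

The set $\mathcal Z$ is compact, convex and symmetric. Since $1+\frac12(f-\int f\,dm)$ is a probability density, $\mathcal C$ contains $\bar\ell+\frac12\mathcal Z$. It also contains each $\int\ell_Xg\,dm$.

In the norm with unit ball $\mathcal Z$, the set $\mathcal C$ has an $(a/4)$-net of at most $(9L/a)^{2d+1}$ of its points. Let $\Pi$ be their convex hull. Then $\Pi+\frac14\mathcal Z\supset\bar\ell+\frac12\mathcal Z$, and comparison of support functions gives $\Pi\supset\bar\ell+\frac14\mathcal Z$. Hence

$$\mathcal C+a\bar\ell\subset\Pi+a(\bar\ell+\tfrac14\mathcal Z)\subset(1+a)\Pi .$$

Apply Carathéodory's theorem to each point of the net. ■

**Lemma 2.3.** *Let $\mu$ be $\rho$-stationary, with mean $p$ and covariance matrix $\Sigma$. Let $0\le k\le d$ and $0<\varepsilon\le1/2$. Assume $\lambda_k(\mu)\ge\varepsilon$ if $k\ge1$, and $\lambda_{k+1}(\mu)\le\varepsilon/2$ if $k<d$. Let $V$ be the span of the first $k$ eigenvectors of $\Sigma$, let $P$ be the projection onto $V$, and put $Q=I-P$ and $b=\varepsilon^2/(8\sqrt d)$. Then there are a skew-symmetric matrix $A=PAP$ and a set $Y\subset B_4$ with $|Y|\le C$ such that*

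$$F_Y(x,v)\ge\langle p,v\rangle+b\|Pv-A(x-p)\|-C\rho\qquad(x\in B_4,\ v\in\mathbb R^d). \tag{9}$$

*Proof.* Let $\Omega=\int(Ty)(y-p)^\top d\mu$, so that $\Omega+\Omega^\top=O(\rho)$. The function $q(y,z)=\langle y-z,Ty-Tz\rangle$ is nonnegative, and its integral against $\mu\times\mu$ is $2\operatorname{tr}\Omega=O(\rho)$. Therefore

$$\Sigma\Omega+\Omega^\top\Sigma=-\iint q(y,z)(y-p)(z-p)^\top d\mu\,d\mu=O(\rho).$$

It follows that $\Sigma\Omega-\Omega\Sigma=O(\rho)$. The gap between the eigenvalues now gives $Q\Omega P=O(\rho/\varepsilon)$.

Let $M$ be the inverse of $\Sigma$ on $V$, extended by zero on $V^\perp$. The symmetric part of $P\Omega M$ is $\frac12M(\Sigma\Omega+\Omega^\top\Sigma)M$. Taking $A$ to be the skew-symmetric part, we obtain $\Omega M=A+O(\rho/\varepsilon^2)$.

For $\xi\in V$ with $\|\xi\|\le\varepsilon^2/8$, the function $g(y)=1+\langle M\xi,y-p\rangle$ is a probability density bounded by $2$. Since $\langle y,Ty\rangle$ is nonnegative with integral $O(\rho)$,

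$$\int\ell_y(x,v)g(y)\,d\mu=\langle p,v\rangle+\langle\xi,Pv-Ax\rangle+O(\rho).$$

Use $\xi=0$ and the multiples $\pm\varepsilon^2/8$ of an orthonormal basis of $V$. Carathéodory's theorem gives (9) with $Ax$ in place of $A(x-p)$. Substitute $(x,v)=(y,Ty)$ in that inequality, use (6), and integrate against $\mu$. This gives $b\|Ap\|\le C\rho$, and (9) follows. ■

Let $V$ be a subspace with projection $P$, and let $A=PAP$ be skew-symmetric. Let $m$ be the uniform probability measure on $Z=V\cap B_3$, and put

$$\mathcal Lf(\zeta)=\frac d{dt}f(e^{tA}\zeta)\Big|_{t=0}.$$

If $f$ and $\mathcal Lf$ are continuous on $Z$, then $\int\mathcal Lf\,dm=0$, because rotations preserve $m$.

**Lemma 2.4.** *Let $p\in B_1$. For each $\kappa>0$ there is a nonexpansive map $X_\kappa:Z\to B_4$ such that*

$$TX_\kappa=\mathcal LX_\kappa-\kappa E_\kappa,\qquad E_\kappa(\zeta):=X_\kappa(\zeta)-p-\zeta. \tag{10}$$

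*The image of $m$ under $X_\kappa$ is $C_1\kappa$-stationary, where $C_1\ge2$ is a constant. For $\kappa>\kappa'$, with norms in $L^2(m)$,*

$$\|E_\kappa-E_{\kappa'}\|_2^2\le\frac{\kappa-\kappa'}{\kappa+\kappa'}\big(\|E_{\kappa'}\|_2^2-\|E_\kappa\|_2^2\big). \tag{11}$$

*Proof.* For $\zeta\in Z$ consider the equation

$$\dot y=-Ty-\kappa(y-p-e^{-tA}\zeta).$$

It preserves $B_4$, and any two solutions approach each other at rate $e^{-\kappa t}$. Letting the initial time tend to $-\infty$, we obtain a unique solution that is bounded on $\mathbb R$, and it lies in $B_4$. Let $X_\kappa(\zeta)$ be its value at $t=0$. By uniqueness the solution equals $X_\kappa(e^{-tA}\zeta)$, which gives (10).

The solutions belonging to $\zeta$ and $\zeta'$ satisfy $\frac d{dt}\|y-y'\|\le\kappa(\|\zeta-\zeta'\|-\|y-y'\|)$ almost everywhere. Hence $X_\kappa$ is nonexpansive. Stationarity follows from (10), since $\mathcal LX_\kappa$ and $\mathcal L(X_\kappa X_\kappa^\top)$ have integral zero and $\|E_\kappa\|\le8$. In the same way,

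$$0\le\int\langle X_\kappa-X_{\kappa'},TX_\kappa-TX_{\kappa'}\rangle\,dm=-\int\langle E_\kappa-E_{\kappa'},\kappa E_\kappa-\kappa'E_{\kappa'}\rangle\,dm,$$

which rearranges to (11). ■

**Lemma 2.5.** *Let $t>0$, $0<a\le1/2$ and $\eta\ll a$. If $(Y,\Psi)$ is an $(\eta,\eta/t)$-certificate, then there is an $(a,a/t)$-certificate $(Y,\Psi_0)$ such that*

$$F_Y(x,v)\ge\langle\nabla\Psi_0(x),v\rangle\quad\text{whenever }x\in B_1\text{ and }\operatorname{dist}(x,U_tB_1)\ge a .$$

*Proof.* Normalize $\Psi(0)=0$ and put $\phi(x)=\frac12\|x\|^2-\Psi(x)$, so that $|\phi|\le\eta$. Let $\{z_i\}$ be an $(a/4)$-net of $B_1$ with at most $n=(9/a)^d$ points, and let $\beta=64a^{-2}\ln n$. Define

$$\Lambda(x,z)=\tfrac14\|x-z\|^2+2\phi(\tfrac{x+z}2),\qquad H(\theta,x)=-\frac1\beta\ln\sum_ie^{-\beta\Lambda(x,U_\theta z_i)}.$$

Apply (7) with $z=U_\theta z_i$ and $u=Tz$, and average over $i$ with weights proportional to $e^{-\beta\Lambda}$. The result is

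$$F_Y(x,v)\ge\langle x-\nabla_xH,v\rangle+\frac{\partial H}{\partial\theta}-\frac{2\eta}t .$$

We also have

$$H(0,x)\le\frac{a^2}{64}+2\eta,\qquad H(t,x)\ge\frac14\operatorname{dist}(x,U_tB_1)^2-\frac{a^2}{64}-2\eta .$$

Let $\bar H$ be the mean of $H$ over $0\le\theta\le t$. Then

$$F_Y(x,v)\ge\langle x-\nabla\bar H(x),v\rangle+\frac1{4t}\Big(\operatorname{dist}(x,U_tB_1)^2-\frac{a^2}2\Big).$$

Combine this inequality, with weight $\lambda=8\eta/a^2$, and (8), with weight $1-\lambda$. For

$$\Psi_0=(1-\lambda)\Psi+\lambda\big(\tfrac12\|x\|^2-\bar H\big)$$

the error is at most $2\eta/t$ everywhere, and at most zero where the distance is at least $a$. The first two derivatives of $\bar H$ are $O(\beta)$. Since $\eta\ll a$, the required bounds on the derivatives of $\Psi_0$ follow. ■

## 3. Main Results

We first prove inequality (4). The proof is a downward induction on the number of directions in which slow motion is possible. In those directions Lemma 2.3 compares $T$ with a rotation. Away from them, the induction hypothesis and Lemma 2.5 give the inequality with no error. Near them we build it from the maps $X_\kappa$, of which only boundedly many are needed because of (11).

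**Theorem 3.1.** *For each $d$ there is a number $N$ with the following property. Let $T$ be maximal monotone with domain $\mathbb R^d$, let $0\in T(0)$, and let $0<\varepsilon\le1/2$. Then there are a set $\Gamma\subset T$ and a convex function $\phi\in C^1(B_1)$ such that*

(i) *$(0,0)\in\Gamma$ and $|\Gamma|\le\varepsilon^{-N}$;*

(ii) *$\|\nabla\phi\|\le\varepsilon$, and $\nabla\phi$ is Lipschitz with constant $2$;*

(iii) *for all $x\in B_1$ and $v\in\mathbb R^d$,*

$$F_\Gamma(x,v)\ge\langle x-\nabla\phi(x),v\rangle. \tag{12}$$

*Proof.* In Steps 1–6 we assume that $T$ is a Lipschitz map, and we prove the following statement for $k=d,d-1,\dots,0$.

> $(\mathrm H_k)$ There is $N_k$, depending only on $d$, such that the following holds for all $0<\varepsilon\le1/2$ and $\rho>0$. If some $\rho$-stationary measure $\mu$ has mean $p\in B_1$ and $\lambda_k(\mu)\ge\varepsilon$, then there is an $(\varepsilon,\varepsilon\rho)$-certificate of size at most $\varepsilon^{-N_k}$.

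For $k=0$ the condition on $\lambda_k$ is omitted.

**Step 1. Parameters.** Suppose that $k=d$ or that $(\mathrm H_{k+1})$ holds. If $k<d$ and $\lambda_{k+1}(\mu)\ge\varepsilon/2$, it is enough to apply $(\mathrm H_{k+1})$ with $\varepsilon/2$. Otherwise Lemma 2.3 applies, and we adopt its notation. Choose

$$\varepsilon\gg\tau\gg\delta\gg s\gg a\gg\eta .$$

The letter $K$ denotes a power $\delta^{-n}$, with $n$ depending only on $d$, which may increase from line to line. It never depends on $s$, $a$ or $\eta$, and these are chosen last. In particular $1/b\le K$, and we may assume $Ks\le\tau$ and $Ka\le s^2/2$.

**Step 2. Use of the induction hypothesis.** In this step $k<d$. Call a measure $\nu$ *thin* if $\int\|Q(y-p)\|^2d\nu\le a^2$. Let $\rho'$ be the smallest of the numbers $\rho,2\rho,4\rho,\dots$ for which some $\rho'$-stationary measure $\nu$ is not thin. It exists because every point mass in $B_4$ is $\rho'$-stationary for large $\rho'$.

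Let $\mu'$ be the mixture of $\mu$, $\nu$ and the point mass at the origin, with weights $\frac18,\frac18,\frac34$. It is $\rho'$-stationary and has mean in $B_1$. Its variance in a unit direction $u$ is at least

$$\tfrac18\langle\Sigma u,u\rangle+\tfrac1{16}\int\langle u,y-p\rangle^2d\nu .$$

Choose a unit vector $u_0\perp V$ with $\int\langle u_0,y-p\rangle^2d\nu\ge a^2/d$, and let $u\in V+\mathbb Ru_0$. If $\|Pu\|\ge a/(20\sqrt d)$, the first term is at least $\varepsilon a^2/C$. Otherwise the integral is at least $a^2/(16d)$, because $\|y-p\|\le5$. Thus $\lambda_{k+1}(\mu')\ge\varepsilon a^2/C\ge\eta$.

Put $\kappa_1=\rho'/(2C_1)$. By $(\mathrm H_{k+1})$, applied with $\eta/(2C_1)$, there is an $(\eta,\eta\kappa_1)$-certificate of size at most $(2C_1/\eta)^{N_{k+1}}$. If $\kappa_1\le\rho$, this proves $(\mathrm H_k)$. So assume $\kappa_1>\rho$. By the minimality of $\rho'$, every $C_1\kappa_1$-stationary measure is thin.

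Let $t=1/\kappa_1$. We claim that $\|Q(y-p)\|\le s/2$ for every $y=U_tz$ with $z\in B_1$. Cover $B_1$ by $n\le(C/s)^d$ balls of diameter $s/4$. One of them contains $U_\theta z$ for all $\theta$ in a subset of $[0,t]$ of measure at least $t/n$. Fix $\theta_0$ in this subset. For every other $\theta$ in it, nonexpansiveness of $U_{t-\theta_0}$ gives

$$\|U_{t+\theta-\theta_0}z-y\|\le s/4 .$$

Hence the occupation measure on $[t-\theta_0,2t-\theta_0]$ gives mass at least $1/n$ to the ball of radius $s/4$ about $y$. This measure is $2\kappa_1$-stationary, and so it is thin. Since $s^2/(16n)>a^2$, the claim follows.

Lemma 2.5 now gives an $(a,a\kappa_1)$-certificate $(Y,\Psi_0)$ with

$$F_Y(x,v)\ge\langle\nabla\Psi_0(x),v\rangle\quad\text{whenever }\|Q(x-p)\|>s. \tag{13}$$

**Step 3. A basic inequality, and the case $k=d$.** From here through Step 6, move the origin to $p$. This subtracts $\langle p,v\rangle$ from both sides of (8) and leaves the form of $\ell_y$ unchanged. The point $x$ ranges over $B_1-p$, and the sample points lie in $B_4-p$.

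The set $Y$ will be the union of the finite sets constructed in Steps 1–5. Every inequality below is a lower bound for $F_Y$, so it survives the enlargement of $Y$. Let $\rho_0=C\rho\ge\rho$ be the error in (9), and write

$$r=F_Y(x,v),\qquad w=Pv-Ax,\qquad\xi=\frac{Px}{1+\tau}.$$

By (9),

$$\hat r:=r+2\rho_0\ge b\|w\|+\rho_0. \tag{14}$$

It suffices to find a $C^2$ function $\Psi$ with

$$\|\nabla\Psi-x\|\le\tau,\qquad-\tau I\le\nabla^2\Psi\le(1+3\tau)I,\qquad r\ge\langle\nabla\Psi,v\rangle-C\frac\tau b\,\hat r. \tag{15}$$

Indeed, since $\tau\ll\varepsilon$, the function $\Psi/(1+C\tau/b)$ then gives an $(\varepsilon,\varepsilon\rho)$-certificate.

For $y\in B_4-p$ put $W=PTy-Ay$. By (6) and (9),

$$b\|W\|-\rho_0\le\langle y,Ty\rangle=\langle Py,W\rangle+\langle Qy,Ty\rangle. \tag{16}$$

Since $A$ is skew-symmetric,

$$\ell_y(x,v)=\langle Py,w\rangle+\langle Px-Py,W\rangle+\langle Qy,v\rangle+\langle Qx-Qy,Ty\rangle .$$

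Insert $Px-Py=\tau Py+(1+\tau)(\xi-Py)$ and use (16). This gives

$$\begin{aligned}\ell_y(x,v)\ge{}&\langle Py,w\rangle+\tau b\|W\|+(1+\tau)\langle\xi-Py,W\rangle-\tau\rho_0\\&+\langle Qy,v\rangle+\langle Qx-(1+\tau)Qy,Ty\rangle .\end{aligned} \tag{17}$$

If $k=d$, then $Q=0$. Include in $Y$ a $\delta$-net of $B_1-p$, and take $y\in Y$ with $\|y-\xi\|\le\delta$. Then (17) gives $r\ge\langle y,w\rangle-\tau\rho_0$. Since $\|y-x\|\le C\tau$ and $\langle x,w\rangle=\langle x,v\rangle$, we obtain (15) with $\Psi=\frac12\|x\|^2$. This proves $(\mathrm H_d)$. From now on $k<d$.

**Step 4. Local inequalities.** Let $\psi$ be a smooth radial probability density on $V$, obtained by scaling a fixed one so that its support lies in $B_\delta$. For a continuous function $f$ on $Z$ put

$$\mathbb Ef=\int f(\zeta)\psi(\zeta-\xi)\,d\zeta .$$

For $k=0$ this means $f(0)$. It is a smooth function of $x$, with $C^2$ norm at most $K\int|f|\,dm$. Convolution with $\psi$ commutes with rotations, and $Pv=(1+\tau)A\xi+w$. Hence, when $\mathcal Lf$ is continuous,

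$$\langle\nabla\mathbb Ef,v\rangle=\mathbb E\mathcal Lf+O\Big(K\|w\|\int|f|\,dm\Big). \tag{18}$$

Fix $0<\kappa\le\kappa_1$ and let $X=X_\kappa$. By Lemma 2.4 and Step 2, $\int\|QX\|^2dm\le a^2$. Define

$$e(\zeta)=PX(\zeta)-\zeta,\qquad W=PTX-AX,\qquad G=\mathbb E\|e\|^2,$$

$$\varphi(x)=\langle x,\mathbb EQX\rangle-\frac{1+\tau}2\mathbb E\|QX\|^2+a\Big\langle x,\int X\,dm\Big\rangle .$$

Then $\|G\|_{C^2}\le K$ and $\|\varphi\|_{C^2}\le Ka$.

Suppose that $Y$ contains the set given by Lemma 2.2 for $X$, with $L=K$. Then

$$(1+a)r\ge\mathbb E\ell_X+a\int\ell_X\,dm .$$

By (10), the last integral equals $\langle\int X\,dm,v\rangle+O(\kappa)$, and $QTX=\mathcal LQX-\kappa QX$. Apply (17) with $y=X(\zeta)$ and average. By (18), the second line of (17) and the term $a\int\ell_X\,dm$ together contribute

$$\langle\nabla\varphi,v\rangle+O\big(Ka(\|w\|+\kappa)\big).$$

Since $\xi-PX=(\xi-\zeta)-e$ and $\|\xi-\zeta\|\le\delta$, we arrive at

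$$\begin{aligned}(1+a)r\ge{}&\langle\mathbb EPX,w\rangle+\langle\nabla\varphi,v\rangle+(\tau b-2\delta)\mathbb E\|W\|\\&-(1+\tau)\mathbb E\langle e,W\rangle-\tau\rho_0-Ka(\|w\|+\kappa).\end{aligned} \tag{19}$$

We draw three consequences.

First, suppose that $G(x)\le4\delta^2$. Since $e$ is Lipschitz with constant $2$, we have $\|e\|\le6\delta$ on the ball of radius $\delta$ about $\xi$. The two terms of (19) containing $W$ then have a nonnegative sum, and $\|\mathbb EPX-Px\|\le C\tau$. Using (14), we get

$$r\ge\langle Px+\nabla\varphi,v\rangle-C\frac\tau b\,\hat r-Ka\kappa\qquad\text{if }G(x)\le4\delta^2. \tag{20}$$

Second, (10) gives $W=\mathcal Le-Ae-\kappa e$. By (18),

$$\mathbb E\langle e,W\rangle=\tfrac12\langle\nabla G,v\rangle-\kappa G+O(K\|w\|). \tag{21}$$

Substitute this into (19), discard the term with $\mathbb E\|W\|$, and put $g=G-2\varphi/(1+\tau)$. For every $x$ we obtain

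$$\kappa(G-Ka)\le K\hat r+\tfrac12\langle\nabla g,v\rangle. \tag{22}$$

Third, (10) and (16) give $b\int\|W\|\,dm\le C\kappa+\rho_0$. Thus $\mathbb E\|W\|\le K(\kappa+\rho_0)$, and (21) yields

$$|\langle\nabla G,v\rangle|\le K(\kappa+\hat r). \tag{23}$$

**Step 5. Boundedly many values of $\kappa$ suffice.** By (11), the function $\kappa\mapsto\|E_\kappa\|_2^2$ is continuous and nonincreasing, with values in $[0,64]$. Moreover, its increments bound the squared $L^2$ distances between the maps $E_\kappa$. The functions $G$ belonging to $\kappa$ and $\kappa'$ differ by at most $K\|E_\kappa-E_{\kappa'}\|_2$. We can therefore choose

$$\kappa_1>\kappa_2>\dots>\kappa_J=\rho,\qquad J\le K,$$

so that the corresponding functions satisfy $|G_j-G_{j+1}|\le\delta^2$ everywhere. The bound on $J$ does not depend on $\kappa_1/\rho$. Include in $Y$ the sets required in Step 4 for these $J$ values. The size of $Y$ is now at most a power of $1/\varepsilon$ depending only on $d$.

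Let $\sigma(x)$ be the sum of those $\kappa_j$ for which $G_j(x)\ge\delta^2$. Take a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,\delta^2/4]$, $\chi'=1$ on $[\delta^2/2,\infty)$ and $\chi''\le K$. Multiply (22) by $\chi'(g_j)$. Since $|g_j-G_j|\le Ka$, the left side becomes nonnegative, and it is at least $\kappa_j\delta^2/2$ where $G_j\ge\delta^2$. Summing over $j$ gives

$$\sigma\le K\hat r+\langle\nabla\Theta,v\rangle,\qquad\Theta=\delta^{-2}\sum_j\chi(g_j),\qquad\|\Theta\|_{C^2}\le K. \tag{24}$$

Next take smooth functions $\omega_-,\omega_+:\mathbb R\to[0,1]$ with $C^2$ norms at most $K$. Let $\omega_-$ be $0$ below $\delta^2$ and $1$ above $2\delta^2$. Let $\omega_+$ be $1$ below $3\delta^2$ and $0$ above $4\delta^2$. Put

$$\omega_0=\omega_-(G_1),\qquad\omega_j=\omega_-(G_j)\,\omega_+(G_j)\ \ (1\le j<J),\qquad\omega_J=\omega_+(G_J).$$

At every $x$ one of these equals $1$. This is clear if $G_1\ge2\delta^2$ or $G_J\le3\delta^2$. Otherwise the first $j$ with $G_j\ge2\delta^2$ has $G_j\le3\delta^2$.

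Thus the functions $\pi_j=\omega_j/\sum_i\omega_i$ form a partition of unity with $C^2$ norms at most $K$. The derivatives of $\omega_\pm(G_j)$ vanish where $G_j<\delta^2$. By (23) and the definition of $\sigma$,

$$\sum_{j=0}^J|\langle\nabla\pi_j,v\rangle|\le K(\sigma+\hat r),\qquad\pi_0\kappa_1+\sum_{j=1}^J\pi_j\kappa_j\le\sigma+\rho. \tag{25}$$

**Step 6. Gluing.** Normalize $\Psi_0(0)=0$. For $j\ge1$ put

$$u_j=\Psi_0-\tfrac12\|Px\|^2-\varphi_j .$$

Then

$$u_j=\tfrac12\|Qx\|^2+O(Ka),\qquad\nabla u_j=Qx+O(Ka).$$

Choose a smooth nonincreasing function $f$, equal to $1$ on $(-\infty,s^2]$ and to $0$ on $[Ks^2,\infty)$, such that

$$-8uf'(u)\le f(u)+\tau .$$

To obtain it, let $\ln(f+\tau)$ decrease from $\ln(1+\tau)$ to $\ln\tau$, with slope at least $-1/8$ as a function of $\ln u$. Put

$$h(u)=\int_u^\infty f,\qquad\Psi_j=\Psi_0+h(u_j).$$

We have $|h(u_j)|\le Ks^2$ and $\|\nabla(h(u_j))\|\le Ks$. With $f$ and $f'$ evaluated at $u_j$,

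$$\nabla\Psi_j=(1-f)\nabla\Psi_0+f\,(Px+\nabla\varphi_j),$$

$$\nabla^2\Psi_j=(1-f)\nabla^2\Psi_0+f\,(P+\nabla^2\varphi_j)-f'\,\nabla u_j\nabla u_j^\top .$$

If $f<1$, then $u_j>s^2$, so $\|Qx\|>s$ and (13) applies. If $\pi_j>0$, then (20) applies. Hence

$$r\ge\langle\nabla\Psi_j,v\rangle-C\frac\tau b\,\hat r-Ka\kappa_j\qquad\text{where }\pi_j>0,\ j\ge1. \tag{26}$$

Where $f'\ne0$ we have $u_j\ge s^2$ and $\|Qx\|^2\le4u_j$, and therefore

$$0\le-f'\,\nabla u_j\nabla u_j^\top\le-f'\,(8u_jQ+Ka^2I)\le(f+\tau)Q+Ka^2s^{-2}I .$$

The first two terms of $\nabla^2\Psi_j$ add up to a matrix between $-KaI$ and $I-fQ+KaI$. Consequently

$$-KaI\le\nabla^2\Psi_j\le(1+2\tau)I. \tag{27}$$

Now define

$$\Psi=\sum_{j=0}^J\pi_j\Psi_j-s\Theta=\Psi_0+\sum_{j=1}^J\pi_jh(u_j)-s\Theta .$$

Then $\|\nabla\Psi-x\|\le Ks$ and $\nabla^2\Psi=\sum_j\pi_j\nabla^2\Psi_j+O(Ks)$. With (27), this gives the first two requirements of (15).

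For the third, average (26) and the inequality $r\ge\langle\nabla\Psi_0,v\rangle-a\kappa_1$ with the weights $\pi_j$. Use (25) to estimate the errors and the terms $h(u_j)\langle\nabla\pi_j,v\rangle$. Since $\rho\le\hat r$, we get

$$r\ge\langle\nabla\Psi+s\nabla\Theta,v\rangle-C\frac\tau b\,\hat r-K(a+s^2)(\sigma+\hat r).$$

Here $K(a+s^2)\le s$, and (24) gives $s\langle\nabla\Theta,v\rangle-s\sigma\ge-Ks\hat r$. This proves (15) and completes the induction.

**Step 7. Passage to the limit.** Let $T$ be as in the theorem. Apply $(\mathrm H_0)$ to the Yosida approximation $T_{1/n}$, with accuracy $\varepsilon/2$, with $\rho=1/n$, and with $\mu$ the point mass at the origin. We obtain certificates $(Y_n,\Psi^{(n)})$ of size at most $(2/\varepsilon)^{N_0}$.

Since $T$ is bounded on $B_4$, the pairs $(y,T_{1/n}y)$ with $y\in Y_n$ stay bounded. Along a subsequence they converge to the points of a finite set $\Gamma$, and $\Gamma\subset T$ because the graph of $T$ is closed. By the Arzelà–Ascoli theorem we may also assume that the functions $\Psi^{(n)}-\Psi^{(n)}(0)$ converge in $C^1(B_1)$ to a function $\Psi$. Then $F_\Gamma(x,v)\ge\langle\nabla\Psi(x),v\rangle$.

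Add $(0,0)$ to $\Gamma$. Then $F_\Gamma\ge0$, so the last inequality remains true when $\Psi$ is divided by $1+\varepsilon/2$. Hence

$$\phi(x)=\tfrac12\|x\|^2-\frac{\Psi(x)}{1+\varepsilon/2}$$

satisfies (12). The bounds on the derivatives of $\Psi^{(n)}$ show that $\phi$ is convex and satisfies (ii). ■

We can now justify criterion (3).

**Theorem 3.2.** *For each $d$ there is a number $N(d)$ with the following property. Let $T$ be a maximal monotone operator on $\mathbb R^d$ with a zero $x^*$. Let $R,c>0$ and $0<\varepsilon\le1/2$. Then there is $\Gamma\subset T$, with $(x^*,0)\in\Gamma$ and $|\Gamma|\le\varepsilon^{-N(d)}$, such that for every maximal monotone $T'\supset\Gamma$ and every run of Algorithms 2.1 and 2.2 with all $c_n\ge c$,*

$$\sup_{n\ge0}\|x_n-x_n'\|\le\varepsilon R .$$

*If $T$ has domain $\mathbb R^d$, then $\Gamma$ can be chosen so that this holds for all $c_n>0$.*

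*Proof.* After translating and scaling, we may assume $x^*=0$ and $R=1$. Put $\varepsilon_1=\varepsilon^2/32$ and $\gamma=\varepsilon_1c$. If $T$ has full domain, take instead $\gamma=0$, so that $T_\gamma=T$. Apply Theorem 3.1 to $T_\gamma$ with accuracy $\varepsilon_1$, and normalize $\phi(0)=0$. Let $\Gamma\subset T$ correspond to the resulting subset of $T_\gamma$ under $(y,u)\mapsto(y+\gamma u,u)$.

On $B_1\times B_1$ define the convex function

$$\Phi(x,x')=\tfrac14\|x-x'\|^2+2\phi\big(\tfrac{x+x'}2\big)+2\varepsilon_1\big(\|x\|^2+\|x'\|^2\big).$$

**Step 1. A proximal step does not increase $\Phi$.** Let $\lambda$ be an admissible regularization parameter, so that $\gamma\le\varepsilon_1\lambda$. Given $x,x'\in B_1$, write

$$x=z+\lambda u,\quad(z,u)\in T,\qquad x'=z'+\lambda u',\quad(z',u')\in T'.$$

Both operators contain $(0,0)$, so $z,z'\in B_1$. The points $y=z+\gamma u$ and $y'=z'+\gamma u'$ lie on the segments $[z,x]$ and $[z',x']$, and so they are in $B_1$ too. Put $v=(u+u')/2$. Since $(y,u)\in T_\gamma$ and $(y',u')\in T'_\gamma$, Lemma 2.1 and (6) give

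$$\tfrac12\langle y-y',u-u'\rangle+2\big\langle\nabla\phi(\tfrac{y+y'}2),v\big\rangle\ge0. \tag{28}$$

We also have the three inequalities

$$\|x-x'\|^2-\|z-z'\|^2\ge2\lambda\langle y-y',u-u'\rangle,$$

$$\phi\big(\tfrac{x+x'}2\big)-\phi\big(\tfrac{z+z'}2\big)\ge\lambda\big\langle\nabla\phi(\tfrac{y+y'}2),v\big\rangle-2\gamma\lambda\|v\|^2,$$

$$\|x\|^2+\|x'\|^2-\|z\|^2-\|z'\|^2\ge2\lambda^2\|v\|^2 .$$

The first uses $2\gamma\le\lambda$. The second uses the convexity of $\phi$ and the Lipschitz bound on $\nabla\phi$. The third uses $\langle z,u\rangle\ge0$ and $\langle z',u'\rangle\ge0$. Together with (28) they yield

$$\Phi(x,x')-\Phi(z,z')\ge4\lambda(\varepsilon_1\lambda-\gamma)\|v\|^2\ge0 .$$

**Step 2. An invariant convex set.** The set $\{\Phi\le6\varepsilon_1\}$ is convex and contains $(u,u)$ for every $u\in B_1$. By Step 1 it is preserved by simultaneous proximal steps. It follows from (5), by induction, that it contains every pair $(x_n,x_n')$. Since $\phi\ge-\varepsilon_1$, every pair in this set satisfies $\|x-x'\|^2\le32\varepsilon_1=\varepsilon^2$. ■

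The first corollary concerns the two limits compared in [6, Remark 3.1]. The set $\Gamma$ determines both of them up to $\varepsilon R$, for all admissible parameters at once.

**Corollary 3.1.** *Let $\Gamma$ and $T'$ be as in Theorem 3.2, let $S'$ be the zero set of $T'$, and let $x_0\in x^*+B_R$. Run Algorithm 1.1 without errors for $T$ and for $T'$, with the same parameters satisfying $c_n\ge c$ and $\sup\alpha_n<1$. Then the limits $z$ and $z'$ satisfy $\|z-z'\|\le\varepsilon R$. Also $\|P_Sx_0-P_{S'}x_0\|\le\varepsilon R$.*

*Proof.* Let $n\to\infty$ in Theorem 3.2, using the two parts of Theorem 1.1. ■

**Corollary 3.2.** *In Theorem 3.2 one can choose $T'$ with a graph that is a union of at most $(|\Gamma|+1)^{2d+2}$ polyhedra. If $T=\partial f$ for a proper lower semicontinuous convex function $f$, one can instead choose $T'=\partial f'$, where $f'$ is the maximum of $|\Gamma|$ affine minorants of $f$.*

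*Proof.* Write $\Gamma=\{(y_i,u_i)\}$. For the second assertion take $f'(x)=\max_i\{f(y_i)+\langle u_i,x-y_i\rangle\}$.

For the first we use a finite form of the explicit Kirszbraun extensions of [2, 3]. Put $p_i=y_i+u_i$ and $q_i=y_i-u_i$. Monotonicity means that $\|q_i-q_j\|\le\|p_i-p_j\|$. Let $\Pi\subset\mathbb R^{2d+1}$ be the convex hull of the points $(p_i,q_i,\|p_i\|^2-\|q_i\|^2)$. For $x\in\mathbb R^d$ let $(p,q,t)$ be the minimizer of $t+\|p-2x\|^2+\|q\|^2$ over $\Pi$, and put $G(x)=q$.

The optimality condition says that $(4x-2p,-2q,-1)$ is normal to $\Pi$ at $(p,q,t)$. Monotonicity of the normal cone gives, for two points $x$ and $x'$,

$$\|q-q'\|^2\le2\langle x-x',p-p'\rangle-\|p-p'\|^2\le\|x-x'\|^2 .$$

For $x=p_j$, the optimality condition at the $j$th generating point reduces to the inequalities $\|q_i-q_j\|\le\|p_i-p_j\|$. Thus $G$ is nonexpansive and $G(p_j)=q_j$. By Minty's theorem [13],

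$$T'=\Big\{\Big(\frac{x+G(x)}2,\frac{x-G(x)}2\Big):x\in\mathbb R^d\Big\}$$

is maximal monotone, and it contains $\Gamma$. By the optimality condition, each face of $\Pi$ contributes one polyhedron to $T'$. Each face is determined by at most $2d+2$ of the generating points. ■

**Corollary 3.3.** *Suppose that $T$ has domain $\mathbb R^d$, and let $\Gamma$ be as in the last assertion of Theorem 3.2. Let $T'\supset\Gamma$ be maximal monotone, and let $x_0\in x^*+B_R$ lie in the closure of its domain. Then the trajectories from $x_0$ of the semigroups generated by $-T$ and $-T'$ stay within $\varepsilon R$ of each other for all $t\ge0$.*

*Proof.* Apply Theorem 3.2 to $n$ proximal steps with parameter $t/n$, and let $n\to\infty$ in the exponential formula [4]. ■

**Remark 3.1.** The polynomial form of the bound and the finite dimension are both necessary. Take $T=I$, $R=c=1$ and a finite set $\Gamma=\{(y_i,y_i)\}$. For a unit vector $u$, the map

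$$x\mapsto\tfrac12\big(x+\min_i\|x-2y_i\|\,u\big)$$

is the resolvent of a maximal monotone extension of $\Gamma$. So even a single accurate step requires the balls of radius $2\varepsilon$ about the points $2y_i$ to cover $B_1$. This forces $|\Gamma|\ge(2\varepsilon)^{-d}$. For $\varepsilon<1/2$ it is impossible in an infinite-dimensional Hilbert space.

**Remark 3.2.** The other assumptions cannot be dropped either.

(i) A zero is needed. For $Tx=-e^{-x}$ on $\mathbb R$ the iterates are unbounded, while every finite subset of $T$ has an extension with a zero.

(ii) Without full domain, a lower bound on $c_n$ is needed. Every finite subset of $T=\{0\}\times\mathbb R^d$ lies in the subdifferential of a large multiple of the norm. The resolvents of that subdifferential tend to $I$ as the parameter tends to zero, while those of $T$ vanish.

(iii) The points of $\Gamma$ must be adapted to $T$, and a fine grid is not enough. Let $T(s,t)=(0,t)$. If the origin is the only sampled point with $t=0$, then the pair $((1,0),(\eta,0))$ can be added for small $\eta>0$. With parameter $1/\eta$, the new resolvent moves the zero $(2,0)$ of $T$ to $(1,0)$.

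**Remark 3.3.** If either run is computed with errors as in (1), then nonexpansiveness shows that the bound in Theorem 3.2 grows by at most the sum of the norms of those errors. The exponent $N(d)$ produced by the induction grows rapidly with $d$, whereas Remark 3.1 shows only that $N(d)\ge d$. We have not determined the best exponent.
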